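# EXACT RATES OF UNIFORM CONVERGENCE FOR LIPSCHITZ CRITERIA WITH I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Most consistency proofs for extremum estimators pass through uniform convergence of the criterion. Newey (1989, Corollaries 3.1 and 4.1) obtained such convergence for sample averages and U-statistics on a compact parameter space, using a global Lipschitz condition whose coefficient has a finite mean. These results give no rate. Their hypotheses involve two objects, the metric space and the distribution of the coefficient.

This paper determines how much can be concluded from those two objects when the data are i.i.d. A single formula gives the worst-case uniform error, up to absolute constants and apart from the error at one fixed point. It holds for every compact metric space, every integrable tail bound on the coefficient, every sample size, and every order of U-statistic. The lower bound applies to all statistical procedures. For the least favorable kernel, no method estimates the population criterion at a better rate than the sample criterion does, and none minimizes it at a better rate than the extremum estimator does. A second formula covers degenerate U-statistics when the coefficient has a moment of order $p\in(1,2]$.

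The closest earlier work concerns limit theorems. Jain and Marcus (1975) and Heinkel (1977) obtained the root-$n$ rate for Lipschitz averages with a square integrable coefficient, under entropy and majorizing measure conditions. In view of Talagrand (1987), sharpness in that case should be regarded as known. Marcus and Pisier (1984) and Andersen, Giné and Zinn (1988) gave sufficient conditions with heavy tails, and Nolan and Pollard (1987) and Arcones and Giné (1993) did so for U-statistics. For an online version of the minimization problem with bounded Lipschitz payoffs, Kleinberg, Slivkins and Upfal (2019) related the polynomial exponent of regret to a dimension of the space.

In comparison, the bounds here match at every sample size, including logarithmic factors, and the first formula assumes no regularity of the space or of the tail. One consequence, for $1<p<2$, is an entropy condition strictly weaker than the one familiar from the heavy-tailed literature. It is also necessary on homogeneous spaces.

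Several tools are borrowed. The partition in Lemma 1 is Talagrand's (1996), and Lemma 3 is chaining by ball averages, as in Bednorz (2006). Montgomery-Smith (1990) described sums of random signs by an interpolation functional like the one used below. Hiding a signal along a random path of a tree follows Arias-Castro, Candès, Helgason and Zeitouni (2008).

The main theorem is in Section 2. Section 3 treats moment conditions and degenerate kernels, and Section 4 contains two examples.

## 2. Exact Rates of Uniform Convergence

Let $z_1,z_2,\dots$ be i.i.d. Let $m(z_1,\dots,z_r,\theta)$ be symmetric in its data arguments and integrable for each $\theta$. Define

$$\hat Q_n(\theta)=\binom nr^{-1}\sum_{i_1<\dots<i_r\le n}m(z_{i_1},\dots,z_{i_r},\theta),\qquad \bar Q(\theta)=E[\hat Q_n(\theta)].$$

The case $r=1$ is a sample average. A kernel together with a distribution for the data will be called a *model*. Let $\xi\ge0$ have distribution $F$, with $E\xi<\infty$.

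**Assumption 1:** (Compactness) $(\Theta,\rho)$ is a compact metric space.

**Assumption 2:** (Global Lipschitz Condition) For all $\theta,\theta'$, $|m(\cdot,\theta)-m(\cdot,\theta')|\le d(\cdot)\rho(\theta,\theta')$.

**Assumption 3:** (Tail Bound) For all $y\ge0$, $\operatorname{Prob}(d(z_1,\dots,z_r)>y)\le\operatorname{Prob}(\xi>y)$.

These assumptions do not restrict an additive term in $m$ that is free of $\theta$, and such a term does not affect the minimizer. Errors are therefore measured by the oscillation

$$\|f\|=\sup_\theta f(\theta)-\inf_\theta f(\theta).$$

For any $\theta_0$ we have $\|f\|/2\le\sup|f|\le\|f\|+|f(\theta_0)|$.

The tail enters the rate through the $K$-functional for the pair $(L^1,L^2)$,

$$K_F(t)=\inf_{\lambda\ge0}\Big\{E(\xi-\lambda)_++t\,\big(E\min(\xi,\lambda)^2\big)^{1/2}\Big\}.\tag{2.1}$$

This function is concave and nondecreasing, tends to zero with $t$, and equals $E\xi$ for $t\ge1$. Near zero it is $O(t)$ if $E\xi^2<\infty$, and of order $t^{2(1-1/p)}$ for a Pareto tail of index $p\in(1,2)$.

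The space enters through a majorizing measure functional. With $B(\theta,\varepsilon)$ the closed ball and $\mu$ ranging over Borel probability measures on $\Theta$, put

$$\Gamma_{n,k}(F)=\inf_\mu\ \sup_\theta\int_0^\infty K_F\bigg(\Big[\frac1n\log\frac1{\mu(B(\theta,\varepsilon))}\Big]^{k/2}\bigg)\,d\varepsilon.\tag{2.2}$$

Here $n$ need not be an integer.

**Theorem 1:** *There are absolute constants $c,C>0$ with the following property. Suppose Assumption 1 holds, $F$ has a finite mean, and $n\ge r\ge1$. Write $\Gamma=\Gamma_{n/r,1}(F)$.*

*(a) In every model satisfying Assumptions 2 and 3, $E\|\hat Q_n-\bar Q\|\le C\Gamma$. Any measurable minimizer $\hat\theta$ of $\hat Q_n$ satisfies $E[\bar Q(\hat\theta)-\min\bar Q]\le C\Gamma$.*

*(b) There are a kernel and a finite family $\mathcal P$ of distributions, each satisfying Assumptions 2 and 3, such that all estimators $\tilde Q$ and $\tilde\theta$ based on $n$ observations satisfy*

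$$\max_{P\in\mathcal P}\operatorname{Prob}_P\big(\|\tilde Q-\bar Q_P\|\ge c\Gamma\big)\ge\tfrac13,\qquad \max_{P\in\mathcal P}\operatorname{Prob}_P\big(\bar Q_P(\tilde\theta)-\min\bar Q_P\ge c\Gamma\big)\ge\tfrac13 .$$

All proofs are deferred to the Appendix.

The estimators in (b) may use knowledge of the kernel, of $F$, and of $\mathcal P$. Thus trimming, penalization and sieves cannot improve the worst-case rate, however heavy the tail. The proof shows that one cannot even reliably test $\bar Q\equiv0$ against $\|\bar Q\|\ge c\Gamma$.

Lemma 1 and dominated convergence give $\Gamma\to0$ as $n/r\to\infty$, which recovers Newey's conclusions for i.i.d. data. The least favorable models in (b) depend on $n$. They can be merged, so that the same formula identifies the rates that are valid for every fixed model.

**Corollary 2.1:** *Fix $r$, a space satisfying Assumption 1, a distribution $F$ with finite mean, and numbers $a_n>0$. Then $\|\hat Q_n-\bar Q\|=O_p(a_n)$ in every model satisfying Assumptions 2 and 3 if and only if $\Gamma_{n/r,1}(F)=O(a_n)$.*

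## 3. Moment Conditions and Degenerate Kernels

A model is *degenerate* if the kernel integrates to zero in any one data argument, with the others and $\theta$ held fixed. Such kernels give the remainder terms in expansions of U-statistics.

Fix $p\in(1,2]$ and let $q=p/(p-1)$. Let $R_n$ be the supremum of $E\|\hat Q_n-\bar Q\|$ over models of order $r$ that satisfy Assumption 2 with $E[d^p]\le1$. Two cases are treated together:

- the supremum is over all such models, and $k=1$;
- the supremum is over the degenerate ones, and $k=r$.

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

**Theorem 2:** *Under Assumption 1, for $n\ge r$ and $1<p\le2$,*

$$R_n\asymp\sup\{\Gamma_{n,k}(F):E\xi^p\le1\},$$

*with constants depending only on $p$ and $r$.*

For $p=2$ the supremum is attained at $\xi=1$, where $K_F(t)=\min(1,t)$. For $p<2$ there is an explicit bound in terms of $N(\varepsilon)$, the least number of closed $\varepsilon$-balls covering $\Theta$. Call $\Theta$ *homogeneous* if its isometries act transitively.

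**Corollary 3.1:** *Under Assumption 1, for $n\ge r$ and $1<p<2$,*

$$R_n\le C_{p,r}\bigg(\int_0^\infty\varepsilon^{q-1}\min\Big\{1,\frac{\log N(\varepsilon)}n\Big\}^k\,d\varepsilon\bigg)^{1/q}.$$

*If $\Theta$ is homogeneous, the reverse inequality holds with another constant. In particular, $R_n=O(n^{-k/q})$ whenever*

$$\int_0^\infty\varepsilon^{q-1}[\log N(\varepsilon)]^k\,d\varepsilon<\infty,\tag{3.1}$$

*and on homogeneous spaces only then.*

For $k=1$, the rate $n^{-1/q}$ is the Marcinkiewicz–Zygmund rate for a single average. The entropy condition used for stable limits is $\int[\log N(\varepsilon)]^{1/q}d\varepsilon<\infty$, and it implies (3.1). The converse fails when $\log N(\varepsilon)\asymp\varepsilon^{-q}/\log^2(1/\varepsilon)$ for small $\varepsilon$.

## 4. Examples

The first example is a set of smooth functions with the supremum metric, the metric of Newey's instrumental variables example. The rates are for the least favorable kernel on this set. A particular criterion may converge faster.

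**Corollary 4.1:** *Let $\Theta$ be the unit ball of the Hölder space $C^\alpha([0,1]^\ell)$, with $\alpha>0$ not an integer, and let $\rho$ be the supremum metric. Then, for $n\ge\max(r,2)$ and $1<p\le2$,*

$$R_n\asymp\begin{cases}n^{-k/q},&\alpha/\ell>k/q,\\ n^{-k/q}(\log n)^{1/q},&\alpha/\ell=k/q,\ p<2,\\ n^{-k/2}\log n,&\alpha/\ell=k/2,\ p=2,\\ n^{-\alpha/\ell},&\alpha/\ell<k/q,\end{cases}$$

*with constants depending on $\alpha,\ell,p,r$.*

At the critical smoothness, the power of the logarithm tends to $1/2$ as $p$ increases to $2$, and then jumps to $1$.

The second example explains why Theorem 2 is stated for moment classes. One might expect $\Gamma_{n,r}(F)$ to bound a degenerate U-statistic for each individual $F$, as in Theorem 1. This is false already for order two.

**Proposition 4.2:** *For each integer $L\ge2$ there are a finite space $\Theta$, a sample size $n$, and a degenerate model of order two satisfying Assumption 2 such that, with $F$ the distribution of $d$,*

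$$\Gamma_{n,2}(F)\le3\qquad\text{and}\qquad\operatorname{Prob}(\|\hat Q_n-\bar Q\|\ge L/4)\ge1/4 .$$

## Appendix

The constants $c,C$ may change from line to line. We may assume that $\Theta$ has diameter $\Delta>0$ and that $E\xi>0$.

**The function $K_F$.** For $\xi$ defined on any probability space,

$$K_F(t)=\max\{E[\xi g]:0\le g\le1,\ E[g^2]\le t^2\},\tag{A.1}$$

and the maximum is attained at a nondecreasing function of $\xi$. Indeed, the Cauchy–Schwarz inequality shows that $E[\xi g]$ is at most each expression in (2.1). If $t^2\ge\operatorname{Prob}(\xi>0)$, equality holds for $g=1(\xi>0)$ and $\lambda=0$. For smaller $t>0$, it holds for $g=\min(1,\xi/\lambda)$, with $\lambda$ chosen so that $E[g^2]=t^2$. By (A.1), $K_F(t)$ is monotone, positively homogeneous and subadditive as a function of $\xi$.

Let $D(x)=\inf\{y\ge0:\operatorname{Prob}(\xi>y)\le x\}$. This function is nonincreasing, and it has distribution $F$ when $x$ is uniform on $(0,1)$. By (A.1), for $0<a\le1$,

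$$\int_0^aD\ \le\ K_F(\sqrt a)\ \le\ \int_0^aD+\Big(a\int_a^1D^2\Big)^{1/2}.\tag{A.2}$$

The function $D^\sharp(a)=K_F(\sqrt a)/a$ is nonincreasing. By (A.2) it is at most $a^{-1}\int_0^aD+\sum_{j\ge0}2^{j/2}D(2^ja)$. Hardy's inequality and $\sum_j2^{j/2-j/p}<\infty$ therefore give

$$\int_0^1(D^\sharp)^p\le C_p\,E\xi^p,\qquad 1<p<2.\tag{A.3}$$

**Trees.** Let $\varphi(u)=K_F((u/n)^{k/2})$ for some real $n>0$, and write $\gamma(\varphi)$ for (2.2). The function $\varphi$ is bounded and nondecreasing, with $\varphi(0)=0$ and

$$\varphi(\lambda u)\le\lambda^k\varphi(u),\qquad\lambda\ge1.\tag{A.4}$$

The constants in Lemmas 1 and 3 depend only on $k$.

A *tree* in $A\subset\Theta$ is a finite rooted tree whose nodes are finite subsets of $A$ and whose leaves are single points. Each other node $v$ is the disjoint union of its $N_v\ge2$ children. It carries a number $s_v>0$ such that its children are at mutual distance at least $s_v$ and have diameters at most $s_v/2$. Hence $s_v$ at least halves from one generation to the next.

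The *value* of a tree is the minimum over leaves $a$ of $\sum_{v\ni a}s_v\varphi(\log N_v)$, the sum being over non-leaf nodes. Let $\tau(A)$ be the supremum of the values of trees in $A$, and put $\tau=\tau(\Theta)$. Then $\tau$ is finite, and a tree with two leaves shows that $\tau\ge\Delta\varphi(\log2)$.

Write $w^-$ for the parent of $w$. Let $\pi$ be the distribution of the leaf reached from the root by choosing children uniformly.

**Lemma 1:** *$\tau/4\le\gamma(\varphi)\le C\tau$, and $\tau\le4\int_0^\infty\varphi(\log N(\varepsilon))\,d\varepsilon$.*

*Proof:* Along a branch the intervals $(s_v/4,s_v/2)$ are disjoint, and $N(\varepsilon)\ge N_v$ on each. This gives the last inequality. For the first, fix $\mu$ and descend the tree, choosing at $v$ a child whose open $s_v/2$-neighborhood has mass at most $1/N_v$. The leaf $a$ so reached has $\mu(B(a,\varepsilon))\le1/N_v$ on the same intervals.

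For the remaining inequality put $\varepsilon_j=24^{-j}\Delta$ and $f_j(\theta)=\tau(B(\theta,3\varepsilon_j))$. Starting from $\{\Theta\}$, we build nested partitions whose cells at level $j$ have diameter at most $2\varepsilon_j$.

To split a cell of level $j-1$, choose centers $c_1,c_2,\dots$ in turn. Take $c_l$ in the part of the cell not covered by $B(c_i,\varepsilon_j)$, $i<l$, with $f_{j+1}(c_l)$ within $2^{-j}\tau$ of its supremum on that part. The procedure stops by compactness. Let $l_j(\theta)$ be the index of the first ball covering $\theta$. Points of the cell with the same index form a new cell.

For $i\le l_j(\theta)$ we have $f_{j+1}(c_i)\ge f_{j+1}(\theta)-2^{-j}\tau$. The balls $B(c_i,3\varepsilon_{j+1})$ lie in $B(\theta,3\varepsilon_{j-1})$, have diameters at most $\varepsilon_j/4$, and are at least $\varepsilon_j/2$ apart. Joining trees in these balls gives

$$f_{j-1}(\theta)\ge\tfrac12\varepsilon_j\varphi(\log l_j(\theta))+f_{j+1}(\theta)-2^{-j}\tau .$$

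When $l_j(\theta)=1$ this holds by inclusion. Summing over $j\ge1$ yields $\sum_j\varepsilon_j\varphi(\log l_j(\theta))\le6\tau$.

For each $j\ge1$, put mass $\prod_{i\le j}(2l_i)^{-2}$ at the center of the cell with indices $l_1,\dots,l_j$. The total mass is below one, because $\sum_l(2l)^{-2}<1/2$. Normalize it to obtain $\mu$. With $u_i=2\log(2l_i(\theta))$, for $\varepsilon\ge\varepsilon_j$,

$$\log\frac1{\mu(B(\theta,\varepsilon))}\le\sum_{i\le j}u_i\le2\max_{i\le j}(j-i+1)^2u_i .$$

By (A.4), the integral in (2.2) is at most

$$C\sum_j\varepsilon_{j-1}\sum_{i\le j}(j-i+1)^{2k}\varphi(u_i)\le C\sum_i\varepsilon_i\big[\varphi(\log l_i(\theta))+\varphi(\log2)\big]\le C\tau.\qquad\blacksquare$$

**Lemma 2:** *For each non-root node $w$ of a tree, let*

$$\psi_w(\theta)=\tfrac1{12}\min\{s_{w^-}/4,\ (s_{w^-}/2-\rho(\theta,w))_+\}.$$

*Then $\sum_w|\psi_w(\theta)-\psi_w(\theta')|\le\rho(\theta,\theta')$ on $\Theta$. At a leaf $a$, $\psi_w(a)=1(a\in w)\,s_{w^-}/48$.*

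*Proof:* Disjoint nodes with last common ancestor $v$ are at least $s_v$ apart, so their functions are never both positive. This gives the second claim. It also shows that the nodes with $\psi_w(\theta)>0$ form a chain.

Put $\delta=\rho(\theta,\theta')$. The two smallest nodes of the chain contribute at most $2\delta/12$ to the sum. Every other node $w$ of the chain has $\rho(\theta,w)<s_{w^-}/8$, so $\psi_w(\theta')=\psi_w(\theta)$ unless $s_{w^-}<8\delta$. Summing a geometric series, those nodes contribute at most $4\delta/12$. The chain of $\theta'$ is treated in the same way. ∎

**Lemma 3:** *Suppose a process $X$ on $\Theta$ has continuous paths, and $(E|X(\theta)-X(\theta')|^u)^{1/u}\le\rho(\theta,\theta')\varphi(u)$ for all integers $u\ge2$. Then $E\|X\|\le C\gamma(\varphi)$.*

*Proof:* Given $\mu$, let $\nu$ be its average with a probability measure of full support. Put $Y(\theta,\theta')=|X(\theta)-X(\theta')|/\rho(\theta,\theta')$, with $0/0=0$, and

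$$Z=\sup_{u=2,3,\dots}\Big(\iint Y^u\,d\nu\,d\nu\Big)^{1/u}\Big/\varphi(u).$$

Markov's inequality gives $\operatorname{Prob}(Z>y)\le\sum_{u\ge2}y^{-u}\le2y^{-2}$ for $y\ge2$. Hence $EZ\le3$.

Fix $\theta$, and let $X_j$ be the $\nu$-average of $X$ over $B_j=B(\theta,2^{-j}\Delta)$. Then $X_0$ does not depend on $\theta$, and $X_j\to X(\theta)$. Hölder's inequality on $B_j\times B_{j-1}$, with $u=2+\lfloor\log(1/\nu(B_j))\rfloor$, gives

$$|X_j-X_{j-1}|\le3\cdot2^{-j}\Delta\,\nu(B_j)^{-2/u}Z\varphi(u)\le CZ\,2^{-j}\Delta\Big[\varphi(\log2)+\varphi\Big(\log\frac1{\mu(B_j)}\Big)\Big].$$

Sum over $j$, and compare the $j$th term with the integral in (2.2) over $(2^{-j-1}\Delta,2^{-j}\Delta)$. The result follows because $\Delta\varphi(\log2)\le\tau\le4\gamma(\varphi)$. ∎

**Two further facts.** First, fix the data and a kernel of order $k$. Let $\hat F$ be the empirical distribution of $d(z_I)$ over the $k$-subsets $I$ of the sample. With independent random signs $\sigma_i$, let

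$$X(\theta)=\binom nk^{-1}\sum_I m(z_I,\theta)\prod_{i\in I}\sigma_i .$$

Split each coefficient $[m(z_I,\theta)-m(z_I,\theta')]/\rho(\theta,\theta')$ into parts bounded by $(d-\lambda)_+$ and $\min(d,\lambda)$. Bound the first sum by its absolute values. For the second use Bonami's inequality: for $u\ge2$, the $L^u$ norm of a degree $k$ polynomial in independent signs is at most $u^{k/2}$ times its $L^2$ norm (de la Peña and Giné, 1999, Section 3.2). Since $\binom nk\ge(n/k)^k$, minimizing over $\lambda$ and applying Lemma 3 gives

$$E_\sigma\|X\|\le C_k\,\Gamma_{n,k}(\hat F).\tag{A.5}$$

Second, for i.i.d. uniform $x_1,\dots,x_n$, let $G(x)=\#\{i:x_i\le x\}/(nx)$. This is a nonnegative martingale as $x$ decreases, with $G(1)=1$. Put $M=\sup_{1/n\le x\le1}G(x)$. Doob's inequalities give

$$\operatorname{Prob}(\sup G>16)\le1/16,\qquad E[M^2]\le4E[G(1/n)^2]\le8.\tag{A.6}$$

For nonincreasing $h\ge0$, integration over level sets gives

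$$n^{-1}\sum_ih(x_i)\le(\sup G)\int_0^1h.\tag{A.7}$$

Here $M$ may replace $\sup G$ if $h$ is constant on $(0,1/n]$.

**Proof of Theorem 1(a):** The U-statistic is an average, over permutations of the data, of means of $\lfloor n/r\rfloor\ge n/(2r)$ i.i.d. terms (Hoeffding, 1963). By convexity and (A.4), it suffices to treat $r=1$.

On an enlarged probability space, $d(z_i)\le D(x_i)$ with $x_i$ i.i.d. uniform. Write

$$D(x_i)\le D(\max(x_i,1/n))+D(x_i)1(x_i<1/n),$$

and let $W$ be the sample mean of the last term. Apply (A.7) to both expectations in (2.1) for the first term. Subadditivity and $M\ge1$ then give $K_{\hat F}(t)\le MK_F(t)+W$ for all $t$.

By (A.2), $EW\le K_F(n^{-1/2})$, so $\Delta\,EW\le C\Gamma$. Symmetrization and (A.5) now yield

$$E\|\hat Q_n-\bar Q\|\le C\,E[\Gamma_{n,1}(\hat F)]\le C(\Gamma\,EM+\Delta\,EW)\le C\Gamma .$$

Finally, $\bar Q(\hat\theta)-\min\bar Q\le\|\hat Q_n-\bar Q\|$. ∎

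**Proof of Theorem 1(b):** Let $\varphi(u)=K_F(\sqrt{ru/n})$. By Lemma 1, choose a tree of value at least $c\Gamma$.

*The kernel.* An observation is $z=(x,(\eta_w)_w)$, with $x\in(0,1)$ and one sign $\eta_w$ for each non-root node. Put $\tilde D(x)=D(rx)$, which vanishes for $x\ge1/r$. Its $K$-functional is $K_F(\sqrt r\,t)/r$. Among $r$ observations let $(x_*,\eta_*)$ be the one with the smallest $x$, and define

$$m(z_1,\dots,z_r,\theta)=-\tilde D(x_*)\sum_w\psi_w(\theta)\eta_{*,w},$$

averaging over ties. By Lemma 2, Assumption 2 holds with $d=\tilde D(x_*)$. The variable $x$ will always be uniform, so Assumption 3 follows from a union bound.

*The distributions.* Let $\beta=1/577$ and $t_v^2=\beta\log N_v/(16n)$. By (A.1) there are nonincreasing functions $0\le g_v\le1$ with

$$\int g_v^2\le t_v^2,\qquad\int\tilde Dg_v=K_F(\sqrt r\,t_v)/r .$$

Given $x$, the signs are independent. Under $P_0$ they have mean zero. For each leaf $a$, under $P_a$ the sign $\eta_w$ has mean $g_{w^-}(x)$ if $a\in w$, and mean zero otherwise. These distributions form $\mathcal P$.

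We have $\bar Q_0\equiv0$ and

$$\bar Q_a(\theta)=-\sum_{w\ni a}\psi_w(\theta)\int_0^{1/r}r(1-x)^{r-1}\tilde D(x)g_{w^-}(x)\,dx .$$

On the range of integration $(1-x)^{r-1}\ge1/e$, so each integral is at least $c\,\varphi(\log N_{w^-})$. Thus $\bar Q_a(a)\le-2c_0\Gamma$ for every leaf, where $c_0>0$ is absolute.

Divide the children of the root into two groups whose unions $A_1,A_2$ each have $\pi$-mass at least $1/3$. The sets $S_j=\{\theta:\rho(\theta,A_j)<s_{\rm root}/2\}$ are disjoint. For $a\in A_j$ the function $\bar Q_a$ vanishes off $S_j$. In particular, $\|\bar Q_a\|\ge2c_0\Gamma$.

*Indistinguishability.* Let $\Pi_j$ be the distribution of the sample when $a$ is first drawn from $\pi$ conditioned on $A_j$. Condition on $x_1,\dots,x_n$, and suppose $\sup G\le16$. By (A.7), $\sum_ig_v(x_i)^2\le\beta\log N_v$ for all $v$ simultaneously.

The conditional likelihood ratio of $P_a^n$ to $P_0^n$ is

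$$L_a=\prod_i\prod_{w\ni a}\big(1+g_{w^-}(x_i)\eta_{i,w}\big).$$

If $a\wedge a'$ denotes the smallest node containing both leaves, then

$$E_0[L_aL_{a'}\mid x]=\prod_i\prod_{w\ni a,a'}\big(1+g_{w^-}(x_i)^2\big)\le\prod_{w\ni a,a'}N_{w^-}^{\beta}=\pi(a\wedge a')^{-\beta}.$$

For fixed $a$, the set $\{a':\pi(a\wedge a')\le y\}$ is either empty or a node of mass at most $y$. Hence

$$\sum_{a'}\pi(a')\,\pi(a\wedge a')^{-\beta}\le\int_0^1y^{-\beta}dy=\frac1{1-\beta}.$$

The conditional chi-square divergence of $\Pi_j$ from $P_0^n$ is therefore at most

$$9\sum_{a,a'}\pi(a)\pi(a')\big[\pi(a\wedge a')^{-\beta}-1\big]\le\frac{9\beta}{1-\beta}=\frac1{64}.$$

So the conditional total variation distance is at most $1/16$. The $x_i$ have the same distribution in all the models, and (A.6) shows that the unconditional distance is at most $1/8$.

*Conclusion.* For any $\tilde Q$,

$$P_0^n(\|\tilde Q\|\ge c_0\Gamma)+\Pi_1(\|\tilde Q\|<c_0\Gamma)\ge7/8 .$$

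Each event forces an error of at least $c_0\Gamma$ under the corresponding models. For any $\tilde\theta$,

$$\Pi_1(\tilde\theta\notin S_1)+\Pi_2(\tilde\theta\in S_1)\ge3/4 .$$

On each of these events $\bar Q_a(\tilde\theta)=0$, while $\min\bar Q_a\le-2c_0\Gamma$. In both displays one term exceeds $1/3$. ∎

**Proof of Corollary 2.1:** Sufficiency follows from Markov's inequality. Conversely, suppose $\Gamma_{n_j/r,1}(F)\ge4^ja_{n_j}$ along a subsequence. Apply Theorem 1(b) at sample size $n_j$, with $\tilde Q=\hat Q_{n_j}$. This gives a kernel $m_j$ and a distribution under which the error is at least $c4^ja_{n_j}$ with probability at least $1/3$.

Realize all these models with a common $x$ and conditionally independent families of signs. They share the same $d$, and $|m_j|\le\Delta d$. For any signs $\sigma_j$, the kernel $\sum_{j\ge1}2^{-j}\sigma_jm_j$ therefore satisfies Assumptions 2 and 3.

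Let $p_j(\sigma)$ be the probability that its error at sample size $n_j$ is at least $c2^ja_{n_j}$. By the triangle inequality, for one of the two values of $\sigma_j$ the error is at least $2^{-j}$ times that of $m_j$. Hence $p_j$ has mean at least $1/6$ over independent random signs. By Fatou's lemma applied to $1-p_j$, some $\sigma$ has $\limsup_jp_j(\sigma)\ge1/6$. The error in that model is not $O_p(a_n)$. ∎

**Proof of Theorem 2:** The unrestricted case follows from Theorem 1 and (A.4). Consider degenerate models.

The randomization inequality for degenerate kernels (de la Peña and Giné, 1999, Theorem 3.5.3) states that $E\|\hat Q_n\|\le C_rE\|X\|$, with $X$ as in (A.5) and $k=r$. By homogeneity, $\Gamma_{n,r}(\hat F)$ is at most the supremum in the theorem times $(\int y^p\,d\hat F)^{1/p}$. The last factor has mean at most one, which proves the upper bound.

For the lower bound, fix $F$ with $E\xi^p\le1$. Let $\varphi(u)=K_F((u/n)^{r/2})$ and take a tree of value at least $c\,\Gamma_{n,r}(F)$. Use the distribution $P_0$ and the degenerate kernel

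$$m(z_1,\dots,z_r,\theta)=\sum_w\psi_w(\theta)\,h_{w^-}(x_1,\dots,x_r)\prod_{i=1}^r\eta_{i,w},$$

where the symmetric functions $0\le h_v\le d$ are chosen below. Assumption 2 holds by Lemma 2.

Write $\hat Q_n=\sum_w\psi_wU_w$. Given the $x_i$, the $U_w$ are independent with mean zero, and siblings are identically distributed. Descend the tree by choosing a child with the largest $U_w$, breaking ties at random. Given the $x_i$, node $v$ is reached with probability $\pi(v)$, independently of the variables at its children. Comparing $\hat Q_n$ at the final leaf with its value at a fixed point gives

$$E\|\hat Q_n\|\ge\frac1{48}\sum_v\pi(v)\,s_v\,E\Big[\max_{w^-=v}U_w\Big].$$

It remains to arrange that $E[d^p]\le C$ and that each expected maximum is at least $c\,\varphi(\log N_v)$. Rescaling the kernel then completes the proof.

Fix $v$ and write $N=N_v$. If $y\ge0$ and $\operatorname{Prob}(U_w\ge y\mid x)\ge\delta/N$, then

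$$E\Big[\max_{w^-=v}U_w\,\Big|\,x\Big]\ge y\,(1-e^{-\delta/2}).\tag{A.8}$$

To see this, select among the first $N-1$ children one with $U_w\ge y$. If there is none, select the last child, whose variable has mean zero.

*Case $p<2$.* Let $x^*=\max(x_1,\dots,x_r)$ and $d=D^\sharp((x^*)^r)$. Since $(x^*)^r$ is uniform, (A.3) gives $E[d^p]\le C$. Put $b=\min(1,n^{-1}\log N)$ and $h_v=D^\sharp(b^r)1(x^*\le b)$.

Let $J$ count the observations with $x_i\le b$. With conditional probability $2^{-J}$ their signs at $w$ are all positive, and then $U_w=D^\sharp(b^r)\binom Jr/\binom nr$. So (A.8) applies with $\delta=2^{-r}$ when $J\le r+\log_2N$. By Markov's inequality,

$$E\Big[\binom Jr1(J\le r+\log_2N)\Big]=\binom nrb^r\operatorname{Prob}\big(\mathrm{Bin}(n-r,b)\le\log_2N\big)\ge(1-\log2)\binom nrb^r .$$

The expected maximum is thus at least $c\,b^rD^\sharp(b^r)=c\,\varphi(\log N)$.

*Case $p=2$.* Let $d=1$. Divide $(0,1)$ into $r$ equal intervals, and let $h_v$ indicate that its arguments fall one in each. Then $\binom nrU_w$ is a product of $r$ conditionally independent sums of signs.

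With probability at least $c$, each interval contains at least $n/(2r)$ observations. Indeed, this probability is positive for each $n\ge r$ and tends to one. A sum of $n'$ independent signs is at least $c\sqrt{n'u}$ with probability at least $ce^{-u}$, for $0\le u\le n'$ (Montgomery-Smith, 1990). Take $u=\min(n,\log N)/(2r)$. Then (A.8) applies with a constant $\delta$ and with $y=c\,(u/n)^{r/2}$. This suffices because $K_F(t)\le\min(1,t)$. ∎

**Proof of Corollary 3.1:** Let $a(\varepsilon)\in[0,1]$ be nonincreasing with bounded support, and let $e(y)$ be the length of $\{\varepsilon:a(\varepsilon)>y\}$. Since $\int_0^aD\le K_F(\sqrt a)\le\int_0^aD^\sharp$, Fubini's theorem gives

$$\int_0^1De\ \le\ \int_0^\infty K_F\big(\sqrt{a(\varepsilon)}\big)\,d\varepsilon\ \le\ \int_0^1D^\sharp e .$$

On the right use Hölder's inequality and (A.3). On the left take $D$ proportional to $e^{q-1}$. It follows that

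$$\sup_{E\xi^p\le1}\int_0^\infty K_F\big(\sqrt{a(\varepsilon)}\big)\,d\varepsilon\asymp\Big(\int_0^1e^q\Big)^{1/q}=\Big(q\int_0^\infty\varepsilon^{q-1}a(\varepsilon)\,d\varepsilon\Big)^{1/q}.\tag{A.9}$$

Theorem 2 and Lemma 1 now give the upper bound, with $a(\varepsilon)=\min\{1,n^{-1}\log N(\varepsilon)\}^k$.

A compact homogeneous space has an invariant probability measure $\nu$. All $\varepsilon$-balls have the same $\nu$-mass, which is at most $1/N(2\varepsilon)$ by a packing argument. Hence $\int\mu(B(\theta,\varepsilon))\,d\nu(\theta)\le1/N(2\varepsilon)$ for every $\mu$.

If $N(2\varepsilon)\ge2$, Markov's inequality shows that $\mu(B(\theta,\varepsilon))\le N(2\varepsilon)^{-1/2}$ on a set of $\nu$-mass at least $1-2^{-1/2}$. Averaging the integral in (2.2) over $\nu$ gives $\gamma(\varphi)\ge c\int\varphi(\log N(\varepsilon))\,d\varepsilon$. The reverse bound follows from (A.9), and the last assertion by monotone convergence. ∎

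**Proof of Corollary 4.1:** We first show that

$$\gamma(\varphi)\asymp\int_0^1\varphi(\varepsilon^{-\ell/\alpha})\,d\varepsilon.\tag{A.10}$$

The upper bound follows from Lemma 1 and the estimate $\log N(\varepsilon)\le C\varepsilon^{-\ell/\alpha}$ of Kolmogorov and Tikhomirov (1961), since $N(\varepsilon)=1$ for $\varepsilon\ge1$.

For the lower bound, take a smooth $\omega\ge0$ with support in $(0,1)^\ell$ and maximum one, and an integer $H$ with $H^\alpha\ge5$. Consider the functions

$$c_1\sum_{j=1}^JH^{-j\alpha}\sum_{i\in\{0,\dots,H^j-1\}^\ell}\sigma_{j,i}\,\omega(H^jx-i),\qquad\sigma_{j,i}\in\{0,1\}.$$

Let $\alpha'\in(0,1)$ be the fractional part of $\alpha$. The derivatives of order $\lfloor\alpha\rfloor$ of the $j$th term have increments at most $CH^{-j\alpha'}\min(1,H^j|x-x'|)$. These bounds sum to at most $C|x-x'|^{\alpha'}$. Thus all the functions lie in $\Theta$ for a small $c_1$ independent of $J$.

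Grouping the functions by their first $j-1$ levels of coefficients gives a tree with $s_v=c_1H^{-j\alpha}/2$ and $\log N_v=H^{j\ell}\log2$. Lemma 1 and $J\to\infty$ complete the proof of (A.10).

Now put $a(\varepsilon)=\min\{1,\varepsilon^{-\ell/\alpha}/n\}^k$ on $(0,1)$. For $p<2$, Theorem 2 and (A.9) give

$$R_n^q\asymp n^{-q\alpha/\ell}+n^{-k}\int_{n^{-\alpha/\ell}}^1\varepsilon^{q-1-k\ell/\alpha}\,d\varepsilon .$$

For $p=2$, Theorem 2 gives

$$R_n\asymp n^{-\alpha/\ell}+n^{-k/2}\int_{n^{-\alpha/\ell}}^1\varepsilon^{-k\ell/(2\alpha)}\,d\varepsilon .$$

Evaluating the integrals gives the four cases. ∎

**Proof of Proposition 4.2:** Let $u_0=L$ and $u_{l+1}=4^{L+3}Lu_l^2$. Let $\Theta$ consist of clusters $\Theta_1,\dots,\Theta_L$ at mutual distance one, where $\Theta_l$ has $8^{u_l}$ points at mutual distance $2^{-l}$.

For large $n$, choose disjoint sets $A_l,B_l\subset(0,1)$ of lengths $1/(Ln)$ and $u_l/n$. Let $d_l(x,\tilde x)$ equal $2^lLn^2/(2u_l)$ on $(A_l\times B_l)\cup(B_l\times A_l)$, and zero elsewhere. An observation consists of a uniform $x$ and independent fair signs $\eta_\theta$, $\theta\in\Theta$. For $\theta\in\Theta_l$ put

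$$m(z,\tilde z,\theta)=2^{-l-1}d_l(x,\tilde x)\,\eta_\theta\tilde\eta_\theta .$$

This kernel is degenerate, and it satisfies Assumption 2 with $d=\sum_ld_l$.

We have $E[d_l]=2^l$ and $(E[d_l^2])^{1/2}=2^ln\sqrt{L/(2u_l)}$. By subadditivity, for $0\le l\le L$,

$$K_F(4u_l/n)\le\sum_{1\le i\le l}2^i+4u_l\sum_{l<i\le L}2^i\sqrt{L/u_i}\le2^{l+1}-1 .$$

Let $\mu$ spread mass $1/L$ uniformly over each cluster. Since $\log L\le4u_0$ and $\log(L8^{u_l})\le4u_l$,

$$\Gamma_{n,2}(F)\le K_F(4u_0/n)+\max_{l\ge1}2^{-l}K_F(4u_l/n)\le3 .$$

As $n\to\infty$, the numbers of observations in the sets $A_l,B_l$ converge to independent Poisson variables. With limiting probability at least $e^{-1}(1-4/u_1)$, exactly one observation falls in $\bigcup_iA_i$, say in $A_l$, and between $u_l/2$ and $2u_l$ fall in $B_l$.

Given this, with probability at least $1-\exp(-2^{u_l-1})$ some $\theta\in\Theta_l$ has positive signs at all those observations. Then $\hat Q_n(\theta)\ge L/4$, while $\hat Q_n$ vanishes on the other clusters. The combined probability exceeds $1/4$ for large $n$. ∎
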